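# Alternating the Two Barzilai-Borwein Stepsizes Asymptotically Doubles the Worst-Case Rate on Ill-Conditioned Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** On strictly convex quadratics with condition number at most $\kappa$, each Barzilai-Borwein formula, used alone, has the worst-case convergence factor $(\kappa-1)/(\kappa+1)$ of steepest descent. We prove that every periodic rule using both formulae has a strictly smaller factor, uniformly in the dimension. For strict alternation, in dimension at least three and for all sufficiently large $\kappa$, the factor is exactly
$$\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}=1-\frac4\kappa+O(\kappa^{-2}),$$
which is that of the two-step Chebyshev method. We also determine it in dimension two for every $\kappa$, and in every dimension for $\kappa$ close to one. For a fixed periodic rule with a proportion $p\in(0,1)$ of short steps, the factor is at most $1-(c(p)-o(1))/\kappa$ as $\kappa\to\infty$, where $c$ increases from $2$ to $9.18\ldots$. The dimension-free upper bounds extend locally to nondegenerate minimizers of $C^2$ functions.

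**Keywords:** Barzilai-Borwein method, alternating stepsizes, convergence factor, Chebyshev polynomials, watchdog techniques

## 1. Introduction

We consider the minimization of a smooth function $f:R^n\to R$ by the iteration
$$x_{k+1}=x_k-\frac1{\alpha_k}g_k,\qquad g_k=\nabla f(x_k).\tag{1}$$
With $s=x_k-x_{k-1}$ and $y=g_k-g_{k-1}$, the Barzilai-Borwein (BB) method [3] offers two values for $\alpha_k$:
$$\alpha^{(1)}=\frac{s^Ty}{s^Ts},\qquad \alpha^{(2)}=\frac{y^Ty}{s^Ty}.\tag{2}$$
The first gives the *long* step and the second the *short* step.

On strictly convex quadratics, convergence was established in [11] and R-linear convergence in [6]. The latter persists under arbitrary switching between the formulae [2]. In [9] the convergence factor of the long step was bounded by $1-1/\kappa$, where $\kappa$ is the condition number. Yang and Yuan [14] recently proved that the exact worst-case factor is $(\kappa-1)/(\kappa+1)$. This holds for either formula, and for every fixed weighted Rayleigh quotient. In the worst case, therefore, none of these methods improves on steepest descent.

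The watchdog strategy of Grippo and Sciandrone [8] was designed to allow runs of unmodified steps computed with different formulae. Their implementation alternates between $\alpha^{(1)}$ and $\alpha^{(2)}$, and they report that this seems consistently better than using one formula. Alternation was later adopted for box constrained problems [5], and adaptive switching was developed in [16]. These choices rest on numerical evidence. As the two formulae have the same worst case, it is natural to ask whether alternating them improves the guarantee at all, and by how much.

In this paper we answer this question for ill-conditioned problems. Put
$$G(\kappa,b)=\frac{\kappa-1}{\sqrt{\kappa^2+b\kappa+1}},\qquad b(\kappa)=\kappa^{1/4}+\kappa^{-1/4},\tag{3}$$
so that the factor of a single formula is $G(\kappa,2)$. For $n\ge3$, we show that the worst-case factor of the alternating method is
$$G\big(\kappa,\min\{6,b(\kappa)\}\big)\tag{4}$$
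when $\kappa$ is sufficiently large or sufficiently close to $1$. The two thresholds are absolute constants, which we do not estimate. Between them we prove that the factor is at least (4) and strictly less than $G(\kappa,2)$. For $n=2$ it equals $G(\kappa,b(\kappa))$ for all $\kappa$, which is about $1-\frac12\kappa^{-3/4}$ when $\kappa$ is large.

The number $G(\kappa,6)$ is the factor of the best cycle of two fixed stepsizes [15], whose construction requires the extreme eigenvalues. It is also the worst-case factor per step of the conjugate gradient method restarted every two steps [7]. Alternation attains it with no spectral information and at no additional cost. We also show that every periodic mixture of the two formulae improves on both.

The use of spectral measures goes back to [1, 7], and the logarithmic potential of the stepsizes appears in [10], where faster gradient methods of a different kind are designed. The reduction to invariant measures follows [14], which builds on [12]. The analysis in [14] uses only the two ends of the spectrum. The new ingredient here is an interior point of the spectrum, together with a constraint that a nearby long step imposes on each short step.

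Section 2 sets up the reduction and proves the strict improvement. Section 3 treats periodic rules for large $\kappa$, and Section 4 gives the exact factors for alternation. Section 5 deals with nonquadratic functions and with the watchdog. Section 6 contains concluding remarks, and three technical proofs are collected in the Appendix.

## 2. Periodic rules and stationary regimes

A *rule* is a sequence $e_k\in\{1,2\}$ of period $m$, which prescribes $\alpha_k=\alpha^{(e_k)}$ for $k\ge1$. We denote by $p$ the proportion of indices with $e_k=2$. Throughout, the rule is *mixed*, that is, $0<p<1$.

Let $f$ be quadratic, with a Hessian $A$ scaled so that its spectrum lies in $[1,\kappa]$, where $\kappa>1$. The worst-case factor is
$$\rho_n(\kappa)=\sup\ \limsup_{k\to\infty}\|g_k\|^{1/k}.$$
The supremum is over all such $A$ of order $n$, all $x_0$, all $\alpha_0>0$ and all shifts of the rule. After finite termination we set $g_k=0$.

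Let $\mu_k$ be the probability measure that gives each eigenvalue the fraction of $\|g_k\|^2$ carried by its eigenspace, and let $\gamma_k=\|g_{k+1}\|/\|g_k\|$. Then (1) and (2) become
$$\alpha_k=\frac{\int\lambda^{e_k}\,d\mu_{k-1}}{\int\lambda^{e_k-1}\,d\mu_{k-1}},\qquad \gamma_k^2\,\mu_{k+1}=\Big(1-\frac{\lambda}{\alpha_k}\Big)^2\mu_k.\tag{5}$$

Let $\Omega$ be the set of two-sided sequences $(e_k,\mu_k,\alpha_k,\gamma_k)$ satisfying (5). Here $(e_k)$ is a shift of the rule, $\gamma_k\ge0$, and $\mu_k$ is any probability measure on $[1,\kappa]$. With the weak and product topologies, $\Omega$ is a compact metrizable space.

**Definition 1.** A *regime* is an ergodic shift-invariant probability measure on $\Omega$ whose *rate* $r=-E\log\gamma_0$ is finite. Its *spectrum* $S$ is the support of the mean measure $E\mu_0$. We denote by $\bar\rho(\kappa)$ the supremum of $e^{-r}$ over all regimes, with $\sup\emptyset=0$.

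We use Birkhoff's theorem and the ergodic decomposition in their standard forms [13]. The first lemma, proved in the Appendix, shows that regimes control all trajectories, even slightly perturbed ones.

**Lemma 1.** *If $\bar\rho(\kappa)>0$, it is attained by a regime. For each $\theta>\bar\rho(\kappa)$ there exist $C$ and $\delta\in(0,\frac12]$, depending only on $\kappa$, $\theta$ and the rule, with the following property. Let $A$ and $H_k$ be symmetric, with the spectrum of $A$ in $[1,\kappa]$ and $\|H_k-A\|\le\delta$. If $\alpha_0\in[\frac12,2\kappa]$ and*
$$g_{k+1}=\Big(I-\frac{H_k}{\alpha_k}\Big)g_k,\qquad \alpha_{k+1}=\frac{g_k^TH_k^{\,j}g_k}{g_k^TH_k^{\,j-1}g_k},\quad j=e_{k+1},\tag{6}$$
*then $\|g_k\|\le C\theta^k\|g_0\|$ for all $k$.*

*For a fixed $A$ and $H_k=A$, such a constant $C$ exists whenever $\theta>0$ exceeds the supremum of $e^{-r}$ over the regimes with $S$ contained in the spectrum of $A$.*

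On a quadratic we have $\alpha_1\in[1,\kappa]$ whatever $\alpha_0$ is. Hence $\rho_n(\kappa)\le\bar\rho(\kappa)$ for every $n$.

**Lemma 2.** *In every regime,*
$$U(\lambda):=E\log|1-\lambda/\alpha_0|\ge-r\qquad\text{for all }\lambda\in S.\tag{7}$$

**Proof:** Let $J$ be an open interval containing $\lambda$. Put $Z_k=\mu_k(J)$ and $h_k=\log\sup_{\lambda'\in J}|1-\lambda'/\alpha_k|$. By (5), $\gamma_k^2Z_{k+1}\le e^{2h_k}Z_k$, so that
$$\sum_{i<k}(h_i-\log\gamma_i)\ge\tfrac12\log Z_k.$$
Since $EZ_0>0$, ergodicity gives $\limsup Z_k>0$ almost surely. Birkhoff's theorem then yields $Eh_0\ge-r$. Shrinking $J$ to $\lambda$, we obtain (7) by monotone convergence. $\square$

Almost surely $\mu_k(S)=1$, and $\alpha_k$ lies in the convex hull of $S$. Thus $S$ has at least two points, since otherwise $\gamma_k=0$. We call a regime *normalized with ratio $\kappa$* if $\min S=1$ and $\max S=\kappa$. After division of $\lambda$ and $\alpha_k$ by $\min S$, any regime on $[1,\kappa]$ becomes normalized, with the same rate and some ratio $\kappa'\le\kappa$.

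In a normalized regime, (7) implies $1<\alpha_k<\kappa$ almost surely. Set
$$u=\frac{\lambda-1}{\kappa-1},\qquad v_k=\frac{\kappa-\alpha_k}{\alpha_k-1},\qquad \xi_k=\log v_k.$$
A direct calculation gives
$$1-\frac\lambda{\alpha_k}=\frac{\kappa-1}{\kappa+v_k}(1-u-uv_k),\qquad v_k=\frac{\int\lambda^{e_k-1}(1-u)\,d\mu_{k-1}}{\int\lambda^{e_k-1}u\,d\mu_{k-1}}.\tag{8}$$
By (7), the variable $\xi_0$ is integrable, and
$$U(1)=\log(\kappa-1)-E\log(\kappa+v_0),\qquad U(\kappa)=U(1)+E\xi_0.\tag{9}$$
When $S=\{1,\kappa\}$, the ratio $z_k=\mu_k(\{1\})/\mu_k(\{\kappa\})$ obeys a variant of the classical planar recurrence [3, 4]:
$$v_k=\kappa^{1-e_k}z_{k-1},\qquad z_{k+1}=z_k/v_k^2.\tag{10}$$

**Proposition 1.** *For every mixed rule and every $\kappa>1$,*
$$\sup_n\rho_n(\kappa)\le\bar\rho(\kappa)<\frac{\kappa-1}{\kappa+1}.$$

**Proof:** Consider a normalized regime with ratio $\kappa$. As in [14], the inequality $(\kappa+v)/(\kappa+1)\ge v^{1/(\kappa+1)}$, together with (7) and (9), gives
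$$-r\le\frac{\kappa U(1)+U(\kappa)}{\kappa+1}\le\log\frac{\kappa-1}{\kappa+1}.\tag{11}$$
Suppose that both inequalities are equalities. Then $v_k=1$ almost surely, and (7) and (8) force $S=\{1,\kappa\}$. By (10), $z_k$ is constant and equals $\kappa^{e_k-1}$ for all $k$. This is impossible for a mixed rule. The assertion follows because $\bar\rho$ is attained and the bound in (11) increases with $\kappa$. $\square$

## 3. Mixed rules on ill-conditioned problems

In this section we estimate the gain when $\kappa$ is large. For $0<p<1$ and $q=1-p$, let $D_p>1$ and $\tau_p>1$ be the unique solutions of the first two equations below, and define $c(p)$ by the third:
$$p^pq^q(D_p-1)=D_p^{\,p},\qquad(\tau_p-1)^p(D_p\tau_p-1)^q=1,\qquad c(p)=\tau_p(p+qD_p).\tag{12}$$
Let $\zeta=3.591\ldots$ be the root of $\log\zeta=1+1/\zeta$. The following fact is proved in the Appendix.

**Lemma 3.** *The function $c$ is strictly increasing, with $c(0+)=2$ and $c(1-)=2(1+\zeta)$.*

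For $p=\frac12$ we have $D_p=3+2\sqrt2$ and $\tau_p=4-2\sqrt2$, so $c(\frac12)=4$. Some rounded values are given in Table 1.

*Table 1. The constant $c(p)$.*

| $p$ | $0+$ | $1/3$ | $1/2$ | $2/3$ | $9/10$ | $1-$ |
|---|---|---|---|---|---|---|
| $c(p)$ | 2 | 3.27 | 4 | 4.95 | 7.15 | 9.18 |

For a normalized regime with ratio $\kappa$, define
$$\Lambda=\min\big(S\cap[\sqrt\kappa,\kappa]\big),\qquad \eta=\Lambda/\kappa,\qquad \tau_k=\kappa/\alpha_k\ge1.$$
We write $\tau$ for $\tau_0$. Applying (7) at $1$, $\kappa$ and $\Lambda$, and using $-\log(1-x)\ge x$ in the first case, we obtain
$$E\tau\le\kappa r,\qquad E\log(\tau-1)\ge-r,\qquad E\log|1-\eta\tau|\ge-r.\tag{13}$$

The next lemma is where the two formulae interact. A short step can have $\alpha_k$ appreciably below $\Lambda$ only if the lower part of the spectrum carries almost all of the gradient. In that case a very long step occurs nearby.

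**Lemma 4.** *Let $\delta\in(0,1]$, $T\ge1$ and $\sqrt\kappa>T\big(1+(2T)^{2m}/\delta\big)$. Almost surely, if $e_k=2$ and $\eta\tau_k>1+\delta$, then $\tau_i>T$ for some $i\in\{k-1,\dots,k+m-1\}$. For the alternating rule one can take $i\in\{k-1,k+1\}$.*

**Proof:** Let $B=[1,\sqrt\kappa)$ and $H=[\Lambda,\kappa]$, so that $S\subset B\cup H$. Put $Q_i=\int_H\lambda\,d\mu_i\big/\mu_i(B)$. We have
$$\int\lambda^2d\mu_{k-1}\ge\Lambda\int_H\lambda\,d\mu_{k-1},\qquad \int\lambda\,d\mu_{k-1}\le\sqrt\kappa\,\mu_{k-1}(B)+\int_H\lambda\,d\mu_{k-1}.$$
Hence the hypothesis $(1+\delta)\alpha_k<\Lambda$ implies $\mu_{k-1}(B)>0$ and $Q_{k-1}<\sqrt\kappa/\delta$.

If $\tau_i\le T$, then $|1-\lambda/\alpha_i|$ is at least $\frac12$ on $B$ and at most $T$ on $H$. Thus $Q_{i+1}\le(2T)^2Q_i$.

Let $k+j$, with $1\le j<m$, be the next index at which the long step is used. Suppose that $\tau_{k-1},\dots,\tau_{k+j-2}$ are all at most $T$. Then
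$$\alpha_{k+j}=\int\lambda\,d\mu_{k+j-1}\le\sqrt\kappa+Q_{k+j-1}\le\sqrt\kappa\big(1+(2T)^{2j}/\delta\big),$$
and therefore $\tau_{k+j}>T$. For the alternating rule, $j=1$. $\square$

**Lemma 5.** *Fix the rule. Suppose that along a sequence of normalized regimes we have $\kappa\to\infty$, $\kappa r\to R<\infty$ and $\eta\to\bar\eta$. Then $R\ge c(p)$. If $p=\frac12$ and $R=4$, then $\bar\eta=\frac12$.*

**Proof:** Suppose first that $\bar\eta=0$. Put $X=E[\tau;\eta\tau\le1]$ and $Y=E[\tau;\eta\tau>1]$. We have $\log(1-x)\le-x$ on $[0,1]$, and $\log(x-1)\le x/\zeta$ for $x>1$, by tangency at $x=1+\zeta$. Thus the third inequality in (13) gives
$$Y\ge\zeta(X-r/\eta),\qquad\text{where } r/\eta\le r\sqrt\kappa\to0.$$
Since $E\tau$ is bounded, both $P(\eta\tau>1)$ and $E[\log\tau;\eta\tau>1]$ tend to zero. The second inequality in (13) and the bound $\log(\tau-1)\le\tau-2$ then give $X\ge2-o(1)$. Hence $R\ge2(1+\zeta)>c(p)$.

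Suppose now that $\bar\eta>0$. Along a subsequence, $\tau$ converges in law to a variable $\bar\tau\ge1$ with $E\bar\tau\le R$. The logarithms in (13) are upper semicontinuous and are bounded above by $\log\tau$, which is uniformly integrable. Therefore
$$E\log(\bar\tau-1)\ge0,\qquad E\log|1-\bar\eta\bar\tau|\ge0.$$
In particular, $\bar\tau$ has no atom at $1$ or at $1/\bar\eta$.

For fixed $\delta$ and $T$, Lemma 4 and Markov's inequality eventually give
$$P(\eta\tau\le1+\delta)\ge p-(m+1)\kappa r/T.$$
We pass to the limit, and then let $T\to\infty$ and $\delta\to0$. This yields $p':=P(\bar\eta\bar\tau<1)\ge p$. Moreover $p'<1$, because $E\log|1-\bar\eta\bar\tau|\ge0$.

Put $q'=1-p'$. Let $\tau'$ and $\tau''$ be the conditional means of $\bar\tau$ below and above $1/\bar\eta$. By Jensen's inequality on these two events,
$$(\tau'-1)^{p'}(\tau''-1)^{q'}\ge1,\qquad(1-\bar\eta\tau')^{p'}(\bar\eta\tau''-1)^{q'}\ge1,\tag{14}$$
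and we also have $p'\tau'+q'\tau''\le R$.

Let $D=\tau''/\tau'$. Apply the weighted arithmetic-geometric mean inequality to $(1/\tau'-\bar\eta)/p'$ and $(\bar\eta-1/\tau'')/q'$. The second inequality in (14) then implies
$$1\le(p')^{p'}(q')^{q'}(D-1)D^{-p'}.$$
The right-hand side increases with $D$, so $D\ge D_{p'}$.

Now multiply $\tau'$ and $\tau''$ by a common factor, at most one, that makes the first inequality in (14) an equality. The resulting pair has the form $(1+e^{-q'h},\,1+e^{p'h})$ with $h>0$. Along this curve both the ratio $D$ and the weighted mean are strictly increasing in $h$. Consequently
$$R\ge c(p')\ge c(p).$$

If $p=\frac12$ and $R=4$, all these inequalities are equalities. Then $p'=\frac12$, $\tau'=4-2\sqrt2$ and $\tau''=4+2\sqrt2$. Equality of the arithmetic and geometric means gives $\bar\eta=\frac12(1/\tau'+1/\tau'')=\frac12$. $\square$

**Proposition 2.** *For every fixed mixed rule,*
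$$\liminf_{\kappa\to\infty}\ \kappa\big(1-\bar\rho(\kappa)\big)\ge c(p)>2.$$

**Proof:** Otherwise there are $\kappa\to\infty$ and regimes on $[1,\kappa]$ with $\kappa r\to R<c(p)$. Normalize them. By (11) their ratios $\kappa'$ tend to infinity, and $\kappa'r\le\kappa r$. A subsequence contradicts Lemma 5. $\square$

The corresponding constant for either pure formula is $2$. Thus, for large $\kappa$, replacing every tenth short step by a long one multiplies the guaranteed rate $-\log\rho$ by more than $3.5$.

## 4. The alternating rule

We now take $m=2$, with one long and one short step in each period.

**Proposition 3.** *For the alternating rule the following hold.*

*(i) $\rho_2(\kappa)=G(\kappa,b(\kappa))$ for every $\kappa>1$.*

*(ii) $\rho_n(\kappa)\ge G(\kappa,\min\{6,b(\kappa)\})$ for every $n\ge3$ and $\kappa>1$.*

*(iii) There are absolute constants $1<\kappa_1<\kappa_0$ such that, for $n\ge3$ and for $\kappa\le\kappa_1$ or $\kappa\ge\kappa_0$,*
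$$\rho_n(\kappa)=\bar\rho(\kappa)=G(\kappa,\min\{6,b(\kappa)\}).$$

We have $b(\kappa)\ge6$ exactly when $\kappa\ge(3+2\sqrt2)^4\approx1154$. Both $G(\kappa,6)$ and $G(\kappa,b(\kappa))$ increase with $\kappa$. It is therefore enough to prove the upper bounds for normalized regimes.

### 4.1. Slow trajectories

Let the long step be used at odd $k$. We seek trajectories with $v_k=h$ for odd $k$ and $v_k=1/h$ for even $k$. By (8), every two steps then multiply the component at $\lambda=1$ by
$$\frac{(\kappa-1)^2}{(\kappa+h)(\kappa+1/h)}=G(\kappa,h+1/h)^2.$$

For the spectrum $\{1,\kappa\}$, take $h=\kappa^{1/4}$, $z_0=h$ and $v_0=1/h$. Then (10) gives $v_1=h$, $z_1=h^3$, $v_2=1/h$ and $z_2=h$. The orbit is periodic, and this proves the lower bound in (i).

Next let $h=3+2\sqrt2$ and $\kappa\ge h^4$. Take the spectrum $\{1,\Lambda,\kappa\}$ with $\Lambda=(\kappa+1)/2$. Let $v_0=1/h$, and let the squared components of $g_0$ be $(1,X,Y)$.

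Since $h+1/h=6$, formula (8) shows that the squared components of $g_1$ are proportional to $(1,X/h,Y/h^2)$. If $v_1=h$, those of $g_2$ are again proportional to $(1,X,Y)$. With $W=(1-1/h)X/2$, the conditions $v_1=h$ and $v_2=1/h$ read
$$Y=\frac1h-W,\qquad\frac{\kappa Y}{h^2}=h+\Lambda W.$$
Their solution has
$$W=\frac{\kappa-h^4}{h(\Lambda h^2+\kappa)}\ge0,\qquad Y>0.$$
We obtain a trajectory with factor $G(\kappa,6)$. Adding zero components to the two examples proves (ii).

### 4.2. The planar bound

Consider a normalized regime. Put $\psi(\xi)=\log(\kappa+e^\xi)$ and $\xi_*=\frac14\log\kappa$. Define $w\in(0,1)$ and $\beta>0$ by
$$\psi'(\xi_*)=w+3\beta,\qquad\psi'(-\xi_*)=w-\beta.$$
Let $J\ge0$ be the expected excess of $\psi(\xi_0)$ over its tangent, taken at $\xi_*$ when $e_0=1$ and at $-\xi_*$ when $e_0=2$. Finally, let
$$\Delta=E[\log\kappa+\xi_0-2\xi_{-1}-\xi_1\mid e_0=2].$$

With $\bar\xi_j=E[\xi_0\mid e_0=j]$, stationarity gives $\Delta=4\xi_*+\bar\xi_2-3\bar\xi_1$. Hence
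$$E\psi(\xi_0)=\tfrac12\big(\psi(\xi_*)+\psi(-\xi_*)\big)+wE\xi_0-\tfrac12\beta\Delta+J.$$
By (9), this means that
$$(1-w)U(1)+wU(\kappa)=\log G(\kappa,b(\kappa))+\tfrac12\beta\Delta-J.\tag{15}$$

If $S=\{1,\kappa\}$, then (10) gives $\Delta=0$. In this case (7) and (15) yield $e^{-r}\le G(\kappa,b(\kappa))$. The last assertion of Lemma 1 completes the proof of (i).

For $\kappa$ near $1$, the same bound holds for every spectrum $S$. This part of (iii) is proved in the Appendix.

### 4.3. The Chebyshev bound

Put
$$r_*(\kappa)=-\log G(\kappa,6)=\tfrac12\log\Big(1+\frac{8\kappa}{(\kappa-1)^2}\Big),$$
so that $\kappa r_*\to4$. Suppose that $\bar\rho(\kappa)>G(\kappa,6)$ for arbitrarily large $\kappa$. Normalizing and using (11), we obtain regimes with ratios $\kappa\to\infty$ and rates $r<r_*(\kappa)$. By Lemma 5 we may assume that $\eta\to\frac12$.

We adapt the classical interpolation proof of Chebyshev's extremal property. For the nodes $(\lambda_1,\lambda_2,\lambda_3)=(1,\Lambda,\kappa)$, the Lagrange basis polynomials have at zero the values
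$$\ell_1=\frac{\Lambda\kappa}{(\Lambda-1)(\kappa-1)},\qquad\ell_2=-\frac{\kappa}{(\Lambda-1)(\kappa-\Lambda)},\qquad\ell_3=\frac{\Lambda}{(\kappa-1)(\kappa-\Lambda)}.$$
These values sum to one, so
$$L:=\sum_i|\ell_i|=1+2|\ell_2|\ge1+\frac{8\kappa}{(\kappa-1)^2}=e^{2r_*}.$$
Set $w_i=|\ell_i|/L$ and
$$\Phi(t)=-\kappa\sum_iw_i\log|1-\lambda_it/\kappa|,\qquad1\le t\le\kappa.$$
All three nodes belong to $S$. Hence (7) gives
$$E\Phi(\tau)\le\kappa r.\tag{16}$$

Let $1\le t'\le1/\eta\le t''\le\kappa$, and put $\pi(\lambda)=(1-\lambda t'/\kappa)(1-\lambda t''/\kappa)$. Then $\pi(1)\ge0$, $\pi(\Lambda)\le0$ and $\pi(\kappa)\ge0$. Consequently
$$1=\pi(0)=\sum_i\ell_i\pi(\lambda_i)=L\sum_iw_i|\pi(\lambda_i)|\ge L\prod_i|\pi(\lambda_i)|^{w_i}.$$
Denote by $m_2$ the infimum of $\Phi$ on $[1,1/\eta]$, and by $m_1$ its infimum on $[1/\eta,\kappa]$. Taking logarithms, we get
$$m_1+m_2\ge\kappa\log L\ge2\kappa r_*.\tag{17}$$

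It remains to show that, on average, short steps contribute at least $m_2$ and long steps at least $m_1$, when the two are counted together. As $\eta\to\frac12$, we have $w_1\to1$, $\kappa w_2\to4$ and $\kappa w_3\to1$. Thus, for fixed $t>1$ with $t\ne2$,
$$\Phi(t)\to t-4\log|1-t/2|-\log(t-1).$$
The limit is approximately $6.46$ at $t=4-2\sqrt2$ and $1.54$ at $t=4+2\sqrt2$. Eventually, therefore, $m_2\le7$ and $m_1\le2$. By (17), it follows that
$$0\le m_1\le2\le m_2\le7.$$

Two further estimates hold eventually. If $1\le\eta t\le1.1$, then
$$\Phi(t)\ge\kappa w_2\log10-\kappa w_3\log(1.1/\eta-1)\ge7.$$
If $t>100$, then
$$\Phi(t)\ge t/2-6\log t\ge16.$$
Combining these facts, we obtain for all $t\in[1,\kappa]$
$$\Phi(t)\ge m_1+14\cdot\mathbf 1\{t>100\},\qquad\Phi(t)\ge m_2-7\cdot\mathbf 1\{\eta t>1.1\}.$$

We use the first bound when $e_0=1$ and the second when $e_0=2$. Lemma 4, with $\delta=0.1$ and $T=100$, gives for large $\kappa$
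$$P(e_0=2,\ \eta\tau>1.1)\le2P(e_0=1,\ \tau>100).$$
Hence $E\Phi(\tau)\ge\frac12(m_1+m_2)\ge\kappa r_*$. Together with (16), this contradicts $r<r_*$. Thus $\bar\rho(\kappa)\le G(\kappa,6)$ for all large $\kappa$, and (ii) gives equality. $\square$

## 5. Nonquadratic functions and the watchdog

We recall the structure of Algorithm NMS1 of [8]. From an accepted point $x$, it computes $N$ tentative points $z_1,\dots,z_N$. It accepts $z_N$ if
$$f(z_N)\le F-\max_i\sigma(\|z_i-x\|),$$
where $F$ is the largest of the last $M+1$ accepted values. Here $\sigma\ge0$ is a forcing function, meaning that $\sigma(t_k)\to0$ implies $t_k\to0$. If the test fails, the algorithm returns to $x$ and performs a line search.

We assume that the tentative steps follow a mixed rule, continued from one block to the next. As in [8], the vectors $s$ and $y$ come from the last two points of the path leading to the current point.

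**Proposition 4.** *Let $f$ be $C^2$ near a stationary point $x^*$, and let the spectrum of $A=\nabla^2f(x^*)$ lie in $[1,\kappa]$. Fix a mixed rule and $\theta\in(\bar\rho(\kappa),1)$.*

*(i) If $x_0$ is close enough to $x^*$ and $\alpha_0\in[\frac12,2\kappa]$, then the BB iterates converge to $x^*$ and $\|g_k\|\le C\theta^k\|g_0\|$.*

*(ii) Suppose that $\sigma(t)=o(t^2)$ as $t\to0$, and that the stepsize safeguards leave every $\alpha\in[\frac12,2\kappa]$ unchanged. There is $N_0$, depending only on $\kappa$ and the rule, such that for $N\ge N_0$ and $M\ge0$ every run of NMS1 converging to $x^*$ backtracks only finitely often. Its convergence factor per gradient step is at most $\bar\rho(\kappa)$.*

**Proof:** Take $C$ and $\delta$ from Lemma 1, and a ball about $x^*$ on which $\|\nabla^2f-A\|\le\delta$. While the iterates stay in this ball, they satisfy (6) with $H_k$ the mean Hessian on $[x_k,x_{k+1}]$. The steps then have total length at most $2C\|g_0\|/(1-\theta)$. By induction, the iterates never leave the ball if $x_0$ is close enough to $x^*$. This proves (i).

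For (ii), fix $\theta=(1+\bar\rho(\kappa))/2$ and choose $N_0$ with $C^2\theta^{2N_0}\le1/(8\kappa)$. The accepted function values converge, so the forcing term shows that the points of accepted blocks tend to $x^*$. Hence the first stepsize parameter of every late block lies in $[\frac12,2\kappa]$, and (i) applies to that block.

Near $x^*$, Taylor's formula gives
$$\frac{\|\nabla f(x)\|^2}{4\kappa}\le f(x)-f(x^*)\le\|\nabla f(x)\|^2.$$
For a late block starting at $x$, we therefore have
$$f(z_N)\le f(x)-\frac{\|\nabla f(x)\|^2}{8\kappa},\qquad\max_i\sigma(\|z_i-x\|)=o(\|\nabla f(x)\|^2).$$
Thus every late block is accepted. The tail of the run is an unmodified BB sequence, and (i) applies to it for every $\theta\in(\bar\rho(\kappa),1)$. $\square$

Assertion (ii) does not cover the linear forcing function used in the experiments of [8].

## 6. Concluding remarks

The alternation that was chosen empirically in [8] has a provable advantage. It improves the worst-case factor for every condition number, and on sufficiently ill-conditioned quadratics it matches the two-step Chebyshev factor exactly. These are worst-case statements, and they do not describe typical runs.

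Two questions remain open. We conjecture that (4) is the exact factor for all $\kappa>1$ and $n\ge3$, so that the worst case passes from two to three dimensions at $\kappa=(3+2\sqrt2)^4$. We also do not know the exact constants for periodic rules other than alternation, for which $c(p)$ is only a lower bound.

## Appendix

### Proof of Lemma 1

The invariant probability measures on $\Omega$ form a compact set, on which $E\log\gamma_0$ is upper semicontinuous. Its maximum is therefore attained. If the maximum is finite, an ergodic component attains it as well.

Now let $\theta>\bar\rho(\kappa)$. For $\delta\le\frac12$, every sequence (6) has $\alpha_k\in[\frac12,2\kappa]$ and $\gamma_k\le2\kappa$. It is enough to find $L\ge2$ such that $\|g_L\|\le\theta^L\|g_0\|$ for all sequences with $\delta=1/L$ and all shifts of the rule. This estimate can then be iterated.

Suppose that every $L$ admits a counterexample. Record its data $(e_k,\mu_k,\alpha_k,\gamma_k)$ for $0\le k<L$, where $\mu_k$ is the spectral measure of $g_k$ with respect to $A$. Extend the rule periodically and the other data arbitrarily within their compact ranges. Average the point masses at the first $L$ shifts of this sequence. Along a subsequence, the averages converge to a shift-invariant probability measure.

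Except at the ends of the segment, the first relation in (5) holds with error $O(1/L)$. The second, tested against a continuous function $\varphi$, holds with error $O(\|\varphi\|_\infty/L)$, since
$$\|g_{k+1}-(I-A/\alpha_k)g_k\|\le2\|g_k\|/L.$$
The implied constants depend only on $\kappa$. Hence the limit measure is carried by $\Omega$.

The average of $\log\gamma_k$ on each segment exceeds $\log\theta$. By upper semicontinuity, the limit has $E\log\gamma_0\ge\log\theta$. One of its ergodic components is then a regime with $e^{-r}\ge\theta$, a contradiction.

If $A$ is fixed and $H_k=A$, all the measures in this construction can be taken to be supported on the spectrum of $A$. This gives the last assertion. $\square$

### Proof of Lemma 3

Put $x=q/p$, $D=D_p$, $z=q(D-1)$ and $v=\tau_p-1$. Then $c(p)=(1+z)(1+v)$. We show that $z$ and $v$ both decrease with $x$.

The first equation in (12) is equivalent to
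$$\frac{z^x-1}{x}=1+\frac1z.$$
This forces $z>1$, and hence $D>2$. The left-hand side increases in both $z$ and $x$, while the right-hand side decreases in $z$. Thus $z$ strictly decreases with $x$. Moreover, $z\to\zeta$ as $x\to0$, and $z\to1$ as $x\to\infty$.

The same equation can be written as
$$(1+x)\log(D-1)-\log D+x\log x-(1+x)\log(1+x)=0.$$
Differentiating in $x$ gives
$$\frac{xD'}{D-1}=-\frac{xD}{xD+1}\log z.$$
Hence $D'<0$ and $xD'/(D-1)>-\log(D-1)$.

The second equation in (12) is $\log v+x\log Y=0$, where $Y=D(1+v)-1\ge(1+v)(D-1)$. For fixed $v$,
$$\frac{\partial}{\partial x}(x\log Y)=\log Y+\frac{x(1+v)D'}{Y}\ge\log(D-1)+\frac{xD'}{D-1}>0.$$
Since $\log v+x\log Y$ also increases in $v$, its root $v$ decreases with $x$.

Finally, $Y>1$ implies $v<1$. As $x\to0$, the product $xD$ is bounded, so $x\log Y\to0$ and $v\to1$. As $x\to\infty$, the inequality $\log v\le-x\log(1+2v)$ gives $v\to0$. The stated limits of $c$ follow. $\square$

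### Proof of Proposition 3(iii) for $\kappa$ near 1

Consider a normalized regime with ratio $\kappa\le2$, and use the notation of Section 4.2. All constants below are absolute. Put
$$d=\max_{\lambda\in S}\min\{u,1-u\},\qquad\Theta=E\big[|\xi_0|;|\xi_0|>1\big].$$
We have $w\in[\frac14,\frac12]$ and $\xi_*<0.18$, and $\psi''$ is bounded away from zero on $[-1,1]$. Hence $J\ge c_1\Theta$ for some $c_1>0$.

We first show that
$$\Delta\le C_1(d+\Theta).\tag{18}$$
Suppose that $d\le d_0$, where $d_0$ is a small absolute constant. Let $z_k=\mu_k(u\le d)/\mu_k(u\ge1-d)$. When $|\xi_k|\le1$, the second formula in (8) shows that $z_{k-1}$ lies between two positive constants. The two formulae in (8) then give
$$\xi_k=\log z_{k-1}-(e_k-1)\log\kappa+O(d),\qquad z_{k+1}=z_k\,e^{-2\xi_k+O(d)}.$$
Thus, if $e_0=2$ and $\max_{|i|\le1}|\xi_i|\le1$, we have
$$\log\kappa+\xi_0-2\xi_{-1}-\xi_1=O(d).$$
On the same event, this estimate is trivial when $d>d_0$. If instead $\max_{|i|\le1}|\xi_i|>1$, the left-hand side is at most five times that maximum. Taking expectations proves (18).

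Let $\lambda^*\in S$ attain $d$, and let $\lambda^\circ\in\{1,\kappa\}$ be an endpoint nearest to it. By (8),
$$U(\lambda^*)-U(\lambda^\circ)=E\log|1-d-de^{\pm\xi_0}|,$$
with the sign determined by the endpoint. Since $d\le\frac12$, the absolute value is at most $1-d/4$ when $|\xi_0|\le1$. Otherwise it is at most $e^{|\xi_0|}$. Hence
$$U(\lambda^*)-U(\lambda^\circ)\le-d/4+2\Theta.$$

Put $\nu=2C_1\beta$, which tends to zero as $\kappa\to1$. Once $\nu\le\frac14$, we may transfer the weight $\nu$ from $\lambda^\circ$ to $\lambda^*$ in the convex combination on the left of (15). Then (7) and (18) give
$$-r\le\log G(\kappa,b(\kappa))+\tfrac12C_1\beta(d+\Theta)-c_1\Theta+\nu(-d/4+2\Theta).$$
The terms in $d$ cancel, and the coefficient of $\Theta$ is negative when $\kappa$ is close enough to $1$. Thus $e^{-r}\le G(\kappa,b(\kappa))$, and (ii) gives equality for the worst-case factor. $\square$

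## References

1. H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Ann. Inst. Statist. Math.*, vol. 11, pp. 1–16, 1959.
2. B. Azmi and K. Kunisch, "Analysis of the Barzilai-Borwein step-sizes for problems in Hilbert spaces," *J. Optim. Theory Appl.*, vol. 185, pp. 819–844, 2020.
3. J. Barzilai and J.M. Borwein, "Two-point step size gradient methods," *IMA J. Numer. Anal.*, vol. 8, pp. 141–148, 1988.
4. Y.H. Dai, "A new analysis on the Barzilai-Borwein gradient method," *J. Oper. Res. Soc. China*, vol. 1, pp. 187–198, 2013.
5. Y.H. Dai and R. Fletcher, "Projected Barzilai-Borwein methods for large-scale box-constrained quadratic programming," *Numer. Math.*, vol. 100, pp. 21–47, 2005.
6. Y.H. Dai and L.Z. Liao, "R-linear convergence of the Barzilai and Borwein gradient method," *IMA J. Numer. Anal.*, vol. 22, pp. 1–10, 2002.
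7. G.E. Forsythe, "On the asymptotic directions of the s-dimensional optimum gradient method," *Numer. Math.*, vol. 11, pp. 57–76, 1968.
8. L. Grippo and M. Sciandrone, "Nonmonotone globalization techniques for the Barzilai-Borwein gradient method," *Comput. Optim. Appl.*, vol. 23, pp. 143–169, 2002.
9. D. Li and R. Sun, "On a faster R-linear convergence rate of the Barzilai-Borwein method," arXiv:2101.00205, 2021.
10. L. Pronzato and A. Zhigljavsky, "Gradient algorithms for quadratic optimization with fast convergence rates," *Comput. Optim. Appl.*, vol. 50, pp. 597–617, 2011.
11. M. Raydan, "On the Barzilai and Borwein choice of steplength for the gradient method," *IMA J. Numer. Anal.*, vol. 13, pp. 321–326, 1993.
12. R. Sturman and J. Stark, "Semi-uniform ergodic theorems and applications to forced systems," *Nonlinearity*, vol. 13, pp. 113–143, 2000.
13. P. Walters, *An Introduction to Ergodic Theory*, Springer: New York, 1982.
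14. S. Yang and Y.X. Yuan, "The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces," arXiv:2608.07839, 2026.
15. D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, vol. 32, pp. 243–255, 1953.
16. B. Zhou, L. Gao, and Y.H. Dai, "Gradient methods with adaptive step-sizes," *Comput. Optim. Appl.*, vol. 35, pp. 69–86, 2006.
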